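# An Averaging Proof of Submodularity for Content Promotion with Diffusion

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A platform selects at most $K$ pieces of content and divides one unit of promotion probability among them. The division stays fixed while adoption follows the undiscounted online Bass diffusion model. Lin et al. (2022) showed that the best attainable total adoption is a monotone submodular function of the selected set. We give a simpler proof of their theorem. **Methodology:** A change of variables turns the nonadopter share into a polynomial with nonnegative coefficients, which makes adoption concave in the promotion probability. One explicit averaging step then turns optimal plans for $S\cup T$ and $S\cap T$ into feasible plans for $S$ and $T$, with no loss of combined adoption. **Results:** We obtain the theorem for every horizon and initial state, under the model's standing assumption that the two diffusion coefficients are nonnegative and sum to at most one. The proof uses no optimality conditions, duality, or flow decomposition. Given exact evaluations of the set function, the greedy $(1-1/e)$ guarantee follows. **Managerial Implications:** Concave responses and a single shared budget are enough to give diminishing returns from enlarging the candidate set.

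*Key words:* Content Promotion, Bass Diffusion, Submodularity, Exchange Argument

## 1. Introduction

Promoting a video produces clicks directly, and it produces more when viewers share the video. Lin et al. (2022) model both effects in their candidate generation and promotion (CGP) problem. Their main result, Theorem 4 of that paper, concerns the largest total adoption $U(V)$ attainable by promoting only content in a set $V$. It states that $U$ is monotone and submodular, which justifies choosing $V$ greedily.

Their proof describes the optimal promotion plan and tracks how it changes as $V$ grows. Yet the submodular inequality

$$U(S)+U(T)\ \ge\ U(S\cup T)+U(S\cap T)$$

only requires good feasible plans for $S$ and $T$. This suggests the following question:

> *Can such plans be written down directly from arbitrary plans for the union and the intersection?*

They can, and a small case shows how.

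**Example 1 (Averaging two plans).** Let $S=\{1,2,3\}$ and $T=\{2,3,4\}$. Take the plan $(0.3,0.4,0.2,0.1)$ for $S\cup T$ and the plan $(0,0.6,0.4,0)$ for $S\cap T$. Give the $0.3$ on content 1 to $S$ and the $0.1$ on content 4 to $T$. These amounts are in the ratio $3:1$. On the shared content, average the two plans with weights $3:1$ for $S$ and $1:3$ for $T$. The results are

$$(0.3,\ 0.45,\ 0.25,\ 0)\qquad\text{and}\qquad(0,\ 0.55,\ 0.35,\ 0.1).$$

Each spends exactly one unit. If every piece of content has a concave reward, the combined reward has not decreased.

### 1.1. Contribution and Organization

Our contribution is a proof of the known theorem in two short steps.

- **Concavity from a change of variables.** Lin et al. (2022, Theorem 2) run two inductions on the derivatives of the adoption trajectory. We rewrite the recursion so that all its coefficients are nonnegative, which gives monotonicity and concavity together.
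- **Submodularity from one average.** Their argument continues by equalizing marginal rewards (Lemma 1), proving uniqueness of the optimum (Theorem 3), and comparing optima over nested sets (Lemma 2). It then integrates a marginal reward along an auxiliary family of problems. The construction in Example 1 replaces all four steps. It does not need strict concavity, so it also covers cases with affine rewards, such as a one-period horizon.

Section 2 discusses earlier proofs and the origins of our approach. Section 3 treats the diffusion model, Section 4 presents the theorem, and Section 5 concludes. Appendix A contains complete proofs, none of which relies on a cited result.

## 2. Literature Review

The diffusion model extends that of Bass (1969). Our formulation and all theorem numbers refer to the working paper of Lin et al. (2022). The journal version (Lin et al. 2024) also contains a submodularity theorem. As we recall it, that version revises the model and argues through a Lagrangian dual. We make no claim about the revised model.

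Once the rewards are known to be concave, the theorem belongs to a well-studied family of allocation results. Thekumparampil et al. (2014) treat logarithmic rewards by comparing four water levels and applying Karamata's inequality. Bai and Cardonha (2023) treat concave piecewise-linear rewards using the greedy solution of the continuous knapsack problem. He et al. (2012) study submodularity of the optimal value for separable concave maximization over polymatroids.

The shortest alternative route we know uses duality. In the notation of Section 4, strong duality gives

$$U(V)=R(\boldsymbol 0)+\min_{\eta\ge0}\Big\{\eta+\sum_{v\in V}\max_{0\le z\le1}\big[R_v(z)-R_v(0)-\eta z\big]\Big\}.$$

One checks that the expression in braces is jointly submodular in $(V,\eta)$, and then uses the fact that partial minimization preserves submodularity (Topkis 1978). That route is brief once these two theorems are granted. Ours needs neither and works from the definition of concavity.

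The closest antecedents of our method are exchange arguments for network flows (Gale and Politof 1981, Granot and Veinott 1985). They decompose the difference of two optimal flows into cycles and regroup the cycles to form two new feasible flows. The strategy of recombining two optima comes from that literature. Using concavity to compare two pairs of points with the same sum is also established in comparative statics (Quah 2007, Chen et al. 2013, Chen et al. 2021). What we add is a closed form for the exchange in the present problem: a single weight serves for all shared coordinates, so no decomposition is needed.

## 3. The Online Bass Diffusion Model

Fix a finite corpus $\mathcal V$, a market size $m>0$, and an integer horizon $L\ge1$. Each $v\in\mathcal V$ has an innovative coefficient $p_v$, an imitative coefficient $q_v$, and an initial number of adopters $A_{v,0}$. We make the standing assumptions of the model:

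$$p_v\ge0,\qquad q_v\ge0,\qquad p_v+q_v\le1,\qquad 0\le A_{v,0}\le m. \tag{1}$$

If $v$ is promoted with probability $x_v\in[0,1]$ in every period, its cumulative adoption satisfies

$$A_{v,t+1}=A_{v,t}+\Big(p_vx_v+\frac{q_v}{m}A_{v,t}\Big)(m-A_{v,t}),\qquad t=0,\dots,L-1. \tag{2}$$

Its reward is $R_v(x_v)=A_{v,L}$.

**Lemma 1 (Concave rewards).** *Under (1) and (2), each $R_v$ is a polynomial that is nonnegative, nondecreasing, and concave on $[0,1]$.*

The proof, in Appendix A, shows that the share of users who have not adopted is a nonnegative combination of powers of $1-x_v$. Tracking nonnegative coefficients through a recursion is a familiar device for generating functions.

## 4. Maximizing Total Adoption

We first state the optimization problem and then give the theorem and its algorithmic consequence.

### 4.1. Formulation of the CGP Problem

For $\boldsymbol x\in[0,1]^{\mathcal V}$ and $W\subseteq\mathcal V$, write $\boldsymbol x(W)=\sum_{v\in W}x_v$. Call $\boldsymbol x$ a *plan for $V$* if it vanishes outside $V$ and $\boldsymbol x(\mathcal V)\le1$. Define

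$$R(\boldsymbol x)=\sum_{v\in\mathcal V}R_v(x_v),\qquad U(V)=\max\{R(\boldsymbol x):\boldsymbol x\text{ is a plan for }V\}. \tag{3}$$

The maximum exists because $R$ is continuous and the plans form a nonempty compact set. For an integer $1\le K\le|\mathcal V|$, the CGP problem is

$$U^*=\max\{U(V):V\subseteq\mathcal V,\ |V|\le K\}. \tag{4}$$

Lin et al. (2022) require $\boldsymbol x(\mathcal V)=1$. For nonempty $V$ this gives the same value as (3), since by Lemma 1 any unused budget can be added to a member of $V$ without lowering $R$. Definition (3) also supplies the value $U(\emptyset)=R(\boldsymbol 0)$, the adoption without promotion.

### 4.2. Submodularity and the Greedy Guarantee

**Theorem 1 (Submodularity; Theorem 4 of Lin et al. 2022).** *Under (1) and (2), the function $U$ is monotone and submodular. That is, $U(S)\le U(T)$ whenever $S\subseteq T\subseteq\mathcal V$, and*

$$U(S)+U(T)\ge U(S\cup T)+U(S\cap T)\qquad\text{for all }S,T\subseteq\mathcal V. \tag{5}$$

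*The same conclusions hold if the $R_v$ in (3) are arbitrary continuous concave functions on $[0,1]$.*

The proof, in Appendix A, carries out Example 1 in general. For $V_1\subseteq V_2$ and $w\notin V_2$, taking $S=V_1\cup\{w\}$ and $T=V_2$ in (5) gives the form used by Lin et al.:

$$U(V_1\cup\{w\})-U(V_1)\ \ge\ U(V_2\cup\{w\})-U(V_2).$$

The greedy algorithm starts from $G_0=\emptyset$. It obtains $G_{k+1}$ by adding to $G_k$ an element $w\notin G_k$ that maximizes $U(G_k\cup\{w\})$.

**Corollary 1 (Greedy guarantee).** *Under (1) and (2), the greedy algorithm uses $\mathcal O(|\mathcal V|K)$ exact evaluations of $U$ and returns a set $G_K$ with $U(G_K)\ge(1-1/e)\,U^*$.*

This follows from Theorem 1 by the argument of Nemhauser et al. (1978), which Appendix A repeats for completeness.

## 5. Conclusion

Submodularity of the CGP objective rests on two elementary facts. The nonadopter recursion has nonnegative coefficients, and two plans can be averaged on their shared content while respecting both budgets. The second fact does not depend on the diffusion model, so it applies to any model whose rewards are continuous and concave in a single promotion probability. We have not examined whether the discounted-adopter variant in Appendix A of Lin et al. (2022) has that property. Their hardness, running-time, and estimation results are separate from the theorem proved here.

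## References

Bai, M. and Cardonha, C. (2023). Cardinality-constrained continuous knapsack problem with concave piecewise-linear utilities. arXiv:2302.03781.

Bass, F. M. (1969). A new product growth for model consumer durables. *Management Science*, 15(5):215–227.

Chen, X., Hu, P., and He, S. (2013). Preservation of supermodularity in parametric optimization problems with nonlattice structures. *Operations Research*, 61(5):1166–1173.

Chen, X., Long, D. Z., and Qi, J. (2021). Preservation of supermodularity in parametric optimization: Necessary and sufficient conditions on constraint structures. *Operations Research*, 69(1):1–12.

Gale, D. and Politof, T. (1981). Substitutes and complements in network flow problems. *Discrete Applied Mathematics*, 3(3):175–186.

Granot, F. and Veinott, A. F., Jr. (1985). Substitutes, complements and ripples in network flows. *Mathematics of Operations Research*, 10(3):471–497.

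He, S., Zhang, J., and Zhang, S. (2012). Polymatroid optimization, submodularity, and joint replenishment games. *Operations Research*, 60(1):128–137.

Lin, Y., Wang, M., Shen, Z.-J. M., Zhang, H., and Zhang, R. (2022). Content promotion for online content platforms with diffusion effect. Working paper.

Lin, Y., Wang, M., Zhang, H., Zhang, R., and Shen, Z.-J. M. (2024). Content promotion for online content platforms with the diffusion effect. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2022.0172.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1):265–294.

Quah, J. K.-H. (2007). The comparative statics of constrained optimization problems. *Econometrica*, 75(2):401–431.

Thekumparampil, K. K., Thangaraj, A., and Vaze, R. (2014). Sub-modularity of waterfilling with applications to online basestation allocation. arXiv:1402.4892.

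Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321.

## Appendix A: Proofs

### A.1. Proof in Section 3

*Proof of Lemma 1:* Fix $v$, and put $s=1-x_v$ and $n_t=1-A_{v,t}/m$. Then (2) becomes

$$n_{t+1}=n_t\big[(1-p_v-q_v)+p_v\,s+q_v\,n_t\big].$$

By (1), $n_0$ is a constant in $[0,1]$, and the bracket is a convex combination of $1$, $s$, and $n_t$. By induction, each $n_t$ is a polynomial in $s$ with nonnegative coefficients and takes values in $[0,1]$ for $s\in[0,1]$. Every power $(1-x_v)^k$ is nonincreasing and convex on $[0,1]$. Hence the polynomial $R_v=m(1-n_L)$ is nonnegative, nondecreasing, and concave there. $\square$

### A.2. Proofs in Section 4

*Proof of Theorem 1:* By Lemma 1, it suffices to treat arbitrary continuous concave $R_v$. A plan for a set is also a plan for any superset, so $U$ is monotone.

Let $\boldsymbol x$ and $\boldsymbol y$ be optimal plans for $S\cup T$ and $S\cap T$, respectively. Put $a=\boldsymbol x(S\setminus T)$ and $b=\boldsymbol x(T\setminus S)$. Choose $\lambda,\mu\ge0$ with

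$$\lambda+\mu=1,\qquad a=\lambda(a+b),\qquad b=\mu(a+b),$$

taking $\lambda=\mu=1/2$ if $a+b=0$. Define $\boldsymbol x',\boldsymbol y'\in[0,1]^{\mathcal V}$ to be zero outside $S\cup T$, and otherwise by

$$\begin{array}{c|ccc}
 & v\in S\setminus T & v\in S\cap T & v\in T\setminus S\\ \hline
x'_v & x_v & \lambda x_v+\mu y_v & 0\\
y'_v & 0 & \mu x_v+\lambda y_v & x_v
\end{array}$$

Since $\boldsymbol x(\mathcal V)=a+b+\boldsymbol x(S\cap T)$ and $\boldsymbol y(\mathcal V)=\boldsymbol y(S\cap T)$, we have

$$\begin{aligned}
\boldsymbol x'(\mathcal V)&=a+\lambda\,\boldsymbol x(S\cap T)+\mu\,\boldsymbol y(\mathcal V)=\lambda\,\boldsymbol x(\mathcal V)+\mu\,\boldsymbol y(\mathcal V)\le1,\\
\boldsymbol y'(\mathcal V)&=b+\mu\,\boldsymbol x(S\cap T)+\lambda\,\boldsymbol y(\mathcal V)=\mu\,\boldsymbol x(\mathcal V)+\lambda\,\boldsymbol y(\mathcal V)\le1.
\end{aligned}$$

Thus $\boldsymbol x'$ is a plan for $S$ and $\boldsymbol y'$ is a plan for $T$. Moreover, every $v\in\mathcal V$ satisfies

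$$R_v(x'_v)+R_v(y'_v)\ \ge\ R_v(x_v)+R_v(y_v). \tag{6}$$

For $v\in S\cap T$, this is the sum of the concavity inequalities at $\lambda x_v+\mu y_v$ and $\mu x_v+\lambda y_v$. For any other $v$, both sides equal $R_v(x_v)+R_v(0)$. Summing (6) over $v$ gives

$$U(S)+U(T)\ge R(\boldsymbol x')+R(\boldsymbol y')\ge R(\boldsymbol x)+R(\boldsymbol y)=U(S\cup T)+U(S\cap T).\qquad\square$$

*Proof of Corollary 1:* Each of the $K$ rounds evaluates $U$ at most $|\mathcal V|$ times. Let $V^*$ attain (4), and put $\delta_k=U^*-U(G_k)$. For $k<K$, monotonicity, submodularity, and the greedy choice give, in that order,

$$\delta_k\le U(G_k\cup V^*)-U(G_k)\le\sum_{w\in V^*\setminus G_k}\big[U(G_k\cup\{w\})-U(G_k)\big]\le K(\delta_k-\delta_{k+1}).$$

Hence $\delta_K\le(1-1/K)^K\delta_0\le\delta_0/e$. By Lemma 1, $U(\emptyset)\ge0$, so $\delta_0\le U^*$. Therefore $U(G_K)\ge(1-1/e)\,U^*$. $\square$
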